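# EXACTLY SOLVABLE CASES OF THE GENERALIZED JOIN THE SHORTEST ORBIT QUEUE: PRODUCT FORMS, FINITE COMPENSATION AND A LOWER BOUND FOR THE SYMMETRIC SYSTEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a Markovian single-server retrial system with two orbit queues, two dedicated streams, and a smart stream whose blocked jobs join the shorter orbit. Dimitriou derived tail asymptotics and heuristic approximations for this system, since dedicated traffic is regarded as an obstacle to the compensation method. We ask when such formulas can be made exact. A stable system has a single product form on each side of the diagonal if and only if two explicit equations hold, and these equations allow unequal retrial rates. Under strong pooling, term-by-term compensation terminates if and only if these equations hold, or the system is symmetric and its retrial parameter lies in an explicit finite list. Every odd number of product forms per side occurs, and every odd number from three on occurs even without retrials. For all stable symmetric systems we express the generating function of the diagonal probabilities through elliptic gamma functions. For symmetric systems outside the list, we find the best exponential accuracy with which finite exponential sums can approximate these probabilities.

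## 1 Introduction

This work concerns exact solutions of the *generalized join the shortest orbit queue* (GJSOQ) system of Dimitriou [9]. Three Poisson streams reach a server with no waiting room. Blocked jobs of the two *dedicated* streams go to their own orbits, and blocked jobs of the *smart* stream go to the shorter orbit. Each nonempty orbit retries at its own constant rate.

Under a pooling condition and a condition on the dedicated loads, [9] identifies the geometric term that governs the stationary distribution when the shorter orbit is long. It then adds one boundary correction to obtain a heuristic approximation. We investigate how far this can be continued: when the first term is already exact, when finitely many corrections suffice, and how much error must otherwise remain.

### 1.1 Related work

Without dedicated traffic, the two-queue shortest queue problem has meromorphic generating functions [14]. The compensation method of Adan, Wessels and Zijm [2] writes its stationary distribution as an infinite series of product forms. Dimitriou [8] carried the method over to the symmetric retrial system, again without dedicated traffic.

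For the model with dedicated streams and no retrials, tail asymptotics were obtained by Foley and McDonald [13] and by Kurkova and Suhov [16]. The latter work on the elliptic curve that we use in the symmetric case. The heuristic of [9] follows Knessl et al. [15].

A symmetric system folds into a homogeneous random walk in the quarter plane. For such walks, [12] provides integral representations and a general study of rational solutions. Chen, Boucherie and Goseling describe the structure of finite sums of geometric terms [4]. They also show, under regularity assumptions, that jumps to the north or east exclude infinite sums [5]. Finite compensation for a class of homogeneous walks is studied in [1], and a product form for special coupled processors appears in [11]. The Brownian counterpart of our finite sums is due to Dieker and Moriarty [7]; see also [3]. An asymmetric GJSOQ system involves two different curves, so the homogeneous theory does not cover it.

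### 1.2 Contribution

**Fundamental contribution.** All three arrival rates are positive throughout, and the system is stable.

1. Theorem 4.1 finds all systems, symmetric or not, with one product form on each side of the diagonal.
2. Theorem 4.2 finds all strongly pooled systems for which the compensation procedure of Section 3 terminates. An asymmetric system needs either no correction at all, or the procedure fails. Symmetric systems can need any finite number of corrections (Corollary 1).
3. Theorem 4.3 solves every symmetric system by an infinite product, in the spirit of Cohen's solution without dedicated traffic [6]. When compensation does not terminate, it gives a sharp lower bound on the exponential rate of the error of every finite sum along the diagonal.

To our knowledge, the product forms and the finite sums are new, the latter even for the model without retrials. For asymmetric systems, Theorem 4.2 is a statement about the procedure. We do not exclude finite sums that arise in another way, for example by cancellation between different branches of the procedure.

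**Application oriented contribution.** The solvable cases are exact benchmarks for numerical work on the relay networks that motivate [9]. In two explicit parameter regions, Theorem 4.1 also turns the leading asymptotic term into a bound valid at every state.

Section 2 describes the model and Section 3 the compensation procedure. The results are stated in Section 4 and proved in Section 5. Section 6 gives examples, and the appendices prove three lemmas.

## 2 System model

The smart stream has rate $\lambda_0>0$, the dedicated streams have rates $\lambda_1,\lambda_2>0$, and $\lambda=\lambda_0+\lambda_1+\lambda_2$. Ties are broken by a fair coin. Service times are exponential with rate $\mu$, and a nonempty orbit $k$ retries at rate $\alpha_k$. We write $k'=3-k$.

Let $\pi(i,j)$ be the stationary probability that the orbit lengths are $(i,j)$ and the server is busy. These probabilities sum to $\lambda/\mu$. The corresponding idle state has probability
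$$\frac{\mu\,\pi(i,j)}{\lambda+\alpha_1 1_{\{i>0\}}+\alpha_2 1_{\{j>0\}}}.$$
Eliminating the idle states, as in [9], gives $\pi Q=0$, where $Q$ is the following generator on $\mathbb N_0^2$.

- Orbit $k$ grows at rate $\lambda_k+\lambda_0$, $\lambda_k+\lambda_0/2$ or $\lambda_k$, according as it is shorter than, equal to or longer than the other orbit.
- A nonempty orbit $k$ shrinks at rate $\mu_k$ if the other orbit is nonempty, and at rate $\mu_k+r_k\mu_{k'}$ otherwise.

Here
$$\mu_k=\frac{\mu\alpha_k}{\lambda+\alpha_1+\alpha_2},\qquad r_k=\frac{\alpha_k}{\lambda+\alpha_k}=\frac{\kappa\mu_k}{1+\kappa\mu_k},\qquad \kappa=\frac{\lambda+\alpha_1+\alpha_2}{\lambda\mu}. \tag{2.1}$$
Every choice of $\mu_1,\mu_2,\kappa>0$ comes from a retrial system, namely $\alpha_k=\kappa\lambda\mu_k$ and $\mu=\mu_1+\mu_2+1/\kappa$.

We also allow $\kappa=0$, so that $r_1=r_2=0$. Then $Q$ is the *classical* model of [13] without retrials, and $\pi$ denotes its stationary distribution. Put
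$$\rho=\frac{\lambda}{\mu_1+\mu_2},\qquad \sigma=\lambda+\mu_1+\mu_2,\qquad a_k=\lambda-\lambda_k .$$

The system is *stable* if $Q$ is positive recurrent. Equating the mean upward and downward flows shows that this requires $\rho<1$.

The system is *symmetric* if $\lambda_1=\lambda_2$ and $\mu_1=\mu_2$. In that case $\rho<1$ is also sufficient for stability, because $Q$ applied to $i^2+j^2$ is at most $\sigma-(\mu_1+\mu_2-\lambda)(i+j)$.

## 3 On the compensation procedure

*Side $k$* is the set of states where orbit $k$ is strictly longer. We use the coordinates $m=\min(i,j)$ and $l=|i-j|$. The *product form* $(\xi,\eta)$ is the array $\xi^m\eta^{m+l}=\zeta^m\eta^l$, and $\zeta=\xi\eta$ is its *level*. Define
$$g_k(\zeta)=\mu_{k'}\zeta+\lambda_k,\qquad e_k=g_k+\lambda_0/2,\qquad f_k(\zeta)=\mu_k\zeta+a_k=g_{k'}(\zeta)+\lambda_0 .$$

A product form satisfies the balance equations inside side $k$ when
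$$\mu_{k'}\xi+\frac{a_k}{\xi}+\mu_k\eta+\frac{\lambda_k}{\eta}=\sigma,\qquad\text{equivalently}\qquad \frac{f_k\eta}{\zeta}+\frac{g_k}{\eta}=\sigma. \tag{3.1}$$
At a given level there are two roots $\eta$, with sum $\sigma\zeta/f_k$ and product $\zeta g_k/f_k$. Each solution $(\xi,\eta)$ also has a *partner* $(\tilde\xi,\eta)$ solving (3.1), where $\tilde\xi=a_k/(\mu_{k'}\xi)$.

A *block* of level $\zeta>0$ is an array equal to $d\zeta^m$ on the diagonal and to $\zeta^mX_k(l)$ on side $k$. Here $X_k(l)$ is a linear combination of the powers $\eta^l$ of the real roots of (3.1), and we require
$$g_kX_k(0)=e_kd\quad(k=1,2),\qquad \sigma\zeta d=f_1X_1(1)+f_2X_2(1). \tag{3.2}$$
Finally, let $h_k(\xi,\eta)=1-\xi-r_k(1-\eta)$.

**Lemma 1.** (a) *Let $\nu$ be a finite sum of blocks. Then $\nu Q=0$ at all states with $m\ge1$. At the state $m=0$, $l\ge1$ of side $k$, the value of $\nu Q$ is the sum of $C\mu_{k'}h_k(\tilde\xi,\eta)\eta^l$ over the terms $C\zeta^m\eta^l$ of that side.*

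(b) *Let the system be stable and let $\nu$ be absolutely summable. If $\nu Q\le0$ off the origin, then $\nu\ge\nu(0,0)\,\pi/\pi(0,0)$. The same holds with both inequalities reversed.*

*Proof.* See Appendix A. ∎

At level $\rho^2$ we have $f_k+g_k=e_1+e_2=\rho\sigma$. Hence the roots of (3.1) are $\rho$ and $\rho\delta_k$, where $\delta_k=g_k(\rho^2)/f_k(\rho^2)$. It follows that
$$\nu_0=\rho^{2m}\ \text{ on the diagonal},\qquad \nu_0=\frac{e_k(\rho^2)}{g_k(\rho^2)}\,\rho^{2m}(\rho\delta_k)^l\ \text{ on side }k \tag{3.3}$$
is a block. It is the asymptotic term of [9, Theorem 4.1]. The *strong pooling* condition of [9] says that $\delta_1,\delta_2<1$. It holds in every symmetric system.

**Lemma 2.** *A nonzero block of level $\zeta\in(0,1)$ with at most one product form on each side is a multiple of $\nu_0$.*

*Proof.* See Appendix B. ∎

We now state the procedure of [2] for a stable, strongly pooled system. Start from $\nu_0$ and call its two product forms *pending*. A pending form $(\xi,\eta)$ of level $\zeta$ on side $k$ is *closed* if $h_k(\tilde\xi,\eta)=0$, and then it needs no correction. Every other pending form is treated separately, in two steps.

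1. Add the multiple of its partner that cancels its error on the axis. The partner has level $\zeta'=\tilde\xi\eta$.
2. Complete this new term to a block of level $\zeta'$. To do so, add a diagonal term and, on each side, a multiple of the form with the smaller root. These two forms become pending.

The steps are *admissible* if $h_k(\xi,\eta)\ne0$, $\zeta'<\zeta$, the roots at level $\zeta'$ are real on both sides, and $\eta$ is strictly the larger root on side $k$. Thus each correction exists and decays faster than the term it corrects. The procedure *terminates* if it needs only finitely many steps and all of them are admissible.

**Remark 1.** By Lemma 2, the three linear equations (3.2) of an admissible step 2 have a unique solution, and the new coefficient on side $k$ is nonzero. The new coefficient on side $k'$ is also nonzero. Otherwise (3.2) would give $d=X_k(0)=X_k(1)=0$, and the partner would have coefficient zero.

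Since $\zeta g_k/f_k$ increases with $\zeta$, every pending form has $\eta^2\le\rho^2\delta_k$, and so $\eta<\rho$. A terminating procedure therefore produces a nonzero summable array. By Lemma 1, this array is a multiple of $\pi$.

## 4 Main results

### 4.1 Product forms

Define
$$r_k^*=\frac{\rho\mu_{k'}-\lambda_k}{\rho(1+\rho)\mu_{k'}},\qquad k=1,2 .$$

**Theorem 4.1.** *Let the system be stable.*

(i) *The measure $\pi$ is a multiple of a single product form on each side if and only if $r_1=r_1^*$ and $r_2=r_2^*$. In that case $\pi=\pi(0,0)\nu_0$. For the retrial system the condition reads*
$$\lambda_k=\frac{\lambda\alpha_{k'}}{\alpha_1+\alpha_2}\cdot\frac{\lambda-\rho\alpha_k}{\lambda+\alpha_k},\qquad k=1,2. \tag{4.1}$$

(ii) *Suppose that $\rho\delta_1,\rho\delta_2<1$. If $r_k\ge r_k^*$ for both $k$, then $\pi\le\pi(0,0)\nu_0$ at every state. If $r_k\le r_k^*$ for both $k$, then $\pi\ge\pi(0,0)\nu_0$ at every state.*

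*Proof.* See Section 5.1. ∎

**Remark 2.** Take any $\lambda,\mu,\alpha_1,\alpha_2$ such that $\rho<1$ and, for both $k$,
$$\rho\alpha_k<\lambda,\qquad \lambda^2\alpha_{k'}<\mu\alpha_k(\alpha_1+\alpha_2).$$
Then (4.1) splits $\lambda$ into three positive rates, and the resulting system is stable (Section 5.1). Retrials are essential here, since $r_1^*=r_2^*=0$ would force $\lambda_0=0$.

### 4.2 Finite compensation

For a symmetric system we rescale $Q$ so that $\mu_1=\mu_2=1$, and write
$$s=\lambda_0/\lambda,\qquad r=r_1=r_2,\qquad a=a_k=\rho(1+s),\qquad c=\lambda_k=\rho(1-s).$$
The parameters $\rho,s\in(0,1)$ and $r\in[0,1)$ can be chosen freely. Starting from $x_0=y_0=\rho$, define
$$z_n=x_ny_n,\qquad y_{n+1}=x_n\frac{z_n+c}{z_n+a},\qquad x_{n+1}=\frac{a\,y_{n+1}}{z_n},\qquad \tau_n=\frac{1-x_n}{1-y_n}. \tag{4.2}$$
Then $\tau_1=r_k^*=s/(1+\rho)$. We show in Section 5.2 that $\tau_1,\tau_2,\dots$ decrease strictly until a negative value appears, and that one always appears. Let $\mathcal T(\rho,s)=\{\tau_1,\dots,\tau_N\}$ consist of the values before the first negative one.

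**Theorem 4.2.** *For a stable, strongly pooled system, the procedure of Section 3 terminates if and only if*

(a) *$r_1=r_1^*$ and $r_2=r_2^*$, or*

(b) *the system is symmetric and $r\in\mathcal T(\rho,s)$.*

*In case (b) with $r=\tau_n$, $n\le N$, the measure $\pi$ is on each side a combination, with nonzero coefficients, of the $2n-1$ product forms*
$$(a/x_i,\,y_i),\quad 1\le i\le n,\qquad\text{and}\qquad(x_i,\,y_i),\quad 1\le i\le n-1 .$$

*Proof.* See Section 5.3. ∎

**Corollary 1.** *Fix $\rho\in(0,1)$ and $n\ge2$. For every $s$ close enough to $1$, there is a symmetric retrial system with these $\rho,s$ for which $\pi$ consists of exactly $2n-1$ product forms on each side. For some $s\in(0,1)$, the symmetric system without retrials has the same property.*

*Proof.* See Section 5.4. ∎

### 4.3 The symmetric system: exact solution and a lower bound

Let $\zeta_-<\zeta_+$ be the roots of $4(\zeta+a)(\zeta+c)=\sigma^2\zeta$. They satisfy $0<\zeta_-<\rho^2<1<\zeta_+$ (Appendix C).

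There is a unique $p\in(0,1)$ for which the annulus $\sqrt p<|u|<1$ is conformally equivalent to $\mathbb C\setminus([0,\zeta_-]\cup[\zeta_+,\infty))$. Let $\zeta(u)$ be the conformal map, normalized by $\zeta(1)=\zeta_+$. It is an affine function of a Weierstrass function of $\log u$. It maps $(\sqrt p,1)$ increasingly onto $(\zeta_-,\zeta_+)$, and $(-1,-\sqrt p)$ increasingly onto $(-\infty,0)$.

Let $y^\circ$ be the negative root of
$$(1+r)y^2+(1-r^2-2\rho r)y-cr(1-r)=0 .$$
Define $v,q,w\in(\sqrt p,1)$ and $b$ by
$$\zeta(v)=\rho^2,\qquad \zeta(-q)=-a,\qquad \zeta(-w)=\frac{2\rho y^\circ+c(1-r)}{1+r},\qquad b=\frac{v\sqrt p}{w}. \tag{4.3}$$
With Ruijsenaars' elliptic gamma function $\Gamma$ [17], put
$$\Gamma(x)=\prod_{i,j\ge0}\frac{1-p^{i+1}q^{j+1}/x}{1-p^iq^jx},\qquad G(u)=\frac{\Gamma(vu)\,\Gamma(-\sqrt p\,u)}{\Gamma(bu)\,\Gamma(-wu)} .$$

**Theorem 4.3.** *Let the system be symmetric with $\rho<1$, and let $D(z)=\sum_{m\ge0}\pi(m,m)z^m$.*

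(i) *The function $D$ extends meromorphically to $\mathbb C\setminus[1/\zeta_-,\infty)$. For $z=1/\zeta(u)$ with $\sqrt p<|u|\le1$,*
$$(1+az)D(z)=\frac{\pi(0,0)}{1-r}\left[(1+r)\frac{G(u)G(1/u)}{G(-1)^2}-2r\right]. \tag{4.4}$$

(ii) *Suppose that $r\notin\mathcal T(\rho,s)$. For every finite sum $E_m=\sum_iP_i(m)\beta_i^m$, with complex numbers $\beta_i$ and polynomials $P_i$,*
$$\limsup_{m\to\infty}|\pi(m,m)-E_m|^{1/m}\ge\zeta_- . \tag{4.5}$$
*Some such sum attains equality.*

*Proof.* See Section 5.5. ∎

The balance equations determine the off-diagonal probabilities recursively from the diagonal ones, so (4.4) determines $\pi$ up to normalization. Moreover, by (4.5), a symmetric system has a finite product-form representation only if compensation finds it.

## 5 Proofs of main results

### 5.1 Proof of Theorem 4.1

The form of $\nu_0$ on side $k$ has $\eta=\rho\delta_k$ and $\tilde\xi=a_k\delta_k/(\rho\mu_{k'})$. Evaluate $f_k,g_k,e_k$ at $\rho^2$. Using $f_k+g_k=\lambda(1+\rho)$, we get
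$$1-\eta=\frac{(1+\rho)(\lambda-g_k)}{f_k},\qquad 1-\tilde\xi=\frac{(\rho\mu_{k'}-\lambda_k)(\lambda-g_k)}{\rho\mu_{k'}f_k}.$$
Therefore
$$h_k(\tilde\xi,\eta)=(r_k^*-r_k)(1-\rho\delta_k). \tag{5.1}$$
Part (ii) follows from (5.1) and Lemma 1.

*Sufficiency in (i).* Let $r_k=r_k^*$ for both $k$. Then $\nu_0Q=0$ off the origin. Moreover,
$$f_k=\rho(1+\rho)(\mu_k+r_k\mu_{k'}),\qquad g_k=\rho(1+\rho)(1-r_k)\mu_{k'}. \tag{5.2}$$
By (3.3) and (5.2), the flow into the origin is $(e_1+e_2)/(1+\rho)=\lambda$, which equals the flow out. So $\nu_0$ is a positive invariant measure, and under stability it is proportional to $\pi$.

Substituting (2.1) into $r_k=r_k^*$ gives (4.1). Substituting it into (5.2) gives
$$\rho\delta_k=\frac{\lambda^2\alpha_{k'}}{\mu\alpha_k(\alpha_1+\alpha_2)} .$$
The invariance of $\nu_0$ did not use stability. Under the conditions of Remark 2, $\nu_0$ is summable, so the system is stable.

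*Necessity in (i).* Let $\pi=C_k\zeta_k^m\eta_k^l$ on side $k$. All these constants are positive, $\zeta_k,\eta_k<1$, and (3.1) holds. For $m\ge1$, the balance equations at $l=0$ and $l=1$ give
$$\sigma\pi(m,m)=\sum_kC_kf_k(\zeta_k)\eta_k\zeta_k^{m-1},$$
$$(\lambda_k+\tfrac{\lambda_0}2)\pi(m,m)+\mu_{k'}\pi(m+1,m+1)=C_kg_k(\zeta_k)\zeta_k^m .$$
If $\zeta_1\ne\zeta_2$, the left side of the second equation contains $\zeta_{k'}^m$ with a positive coefficient, which is impossible. So the levels agree and (3.2) holds. Lemma 2 gives $\zeta_k=\rho^2$ and $\eta_k=\rho\delta_k$. The balance equations on the axes and (5.1) now give $r_k=r_k^*$. ∎

### 5.2 A parametrization for the symmetric system

In the symmetric case, both equations (3.1) become
$$\xi+a/\xi+\eta+c/\eta=\sigma. \tag{5.3}$$
Let $t=(1-\xi)/(1-\eta)$, so that $h:=h_k=(1-\eta)(t-r)$. Let $\mathcal A=\{\sqrt q\le|u|\le1\}$.

**Lemma 3.** *The projective curve (5.3) is parametrized by $u\in\mathbb C^*/p^{\mathbb Z}$, compatibly with complex conjugation and with $\xi\eta=\zeta(u)$, so that the following hold.*

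(a) *The point $v$ is $(\rho,\rho)$. The map $u\mapsto1/u$ exchanges the two roots at a level, and $u\mapsto q/u$ exchanges partners. For $u\in(\sqrt p,1)$, $\eta(u)$ is strictly the larger of two real roots.*

(b) *$q^2<v<\sqrt q$.*

(c) *The function $t$ has degree two, and $t(u)=t(-v\sqrt p/u)$. It increases from $-1$ to $1$ on $[-1,-\sqrt p]$, with $t(-q)=0$ and $t(-w)=r$. Also, $\eta\ne1$ on $(p,v]$.*

(d) *On $\mathcal A$ we have $\max(|\zeta|,|\eta|)>1$, except where $(\xi,\eta)=(1,1)$. On $|u|=\sqrt q$ the value $\eta$ is real and, with the same exception, larger than $1$.*

*Proof.* See Appendix C. ∎

By (b) and (c),
$$\sqrt p<w\le q,\qquad p<b<v<\sqrt q, \tag{5.4}$$
and the solutions of $t=r$ are $-w$ and $b$.

The recursion (4.2) passes to the other root and then to the partner. Hence $(x_n,y_n)$ is the point $u=vq^n$. Define $L>1$ by $q^L=\sqrt p$. For $1\le n\le L$ we have $vq^n\in(p,v)$, so $y_n\ne1$ and
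$$\tau_n=t(vq^n)=t(-q^{L-n}). \tag{5.5}$$
By (c), these values decrease strictly. They lie in $[0,1)$ for $n\le L-1$, and the value at $n=\lfloor L\rfloor$ is negative. Thus $N=\lfloor L\rfloor-1$, and
$$r\in\mathcal T(\rho,s)\iff wq^n=\sqrt p\ \text{ for some }n\ge1, \tag{5.6}$$
in which case $r=\tau_n$.

### 5.3 Proof of Theorem 4.2

**Sufficiency.** In case (a), both initial forms are closed by (5.1).

In case (b), let $r=\tau_n$ with $n\le N$, so that $b=vq^n$. Lemma 3(b) gives
$$vq^{n-1}>q^{n+1}\ge\sqrt p .$$
Hence $z_0>\dots>z_{n-1}$, and $y_i$ is strictly the larger root at level $z_i$ for $i\le n-1$.

The pending form at level $z_{i-1}$ is $(a/x_i,y_i)$, which is the point $u=p/(vq^{i-1})$. Its partner is $(x_i,y_i)$, so it is closed exactly when $\tau_i=r$, that is, when $i=n$.

For $i<n$, the inequality $(vq^{n-1})^2>p$ places this point in $(p,b)$. There $h\ne0$ by Lemma 3(c). All steps are therefore admissible, and the procedure terminates.

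Now collect the blocks of equal level. By symmetry, both sides carry the same coefficients. If $i<n$ and $(a/x_i,y_i)$ has a nonzero coefficient, then so does $(x_i,y_i)$, by step 1. By Lemma 2, so does $(a/x_{i+1},y_{i+1})$. By induction, all $2n-1$ coefficients are nonzero.

**Necessity.** Suppose that the procedure terminates. If the system is symmetric, Remark 1 and Theorem 4.3(ii), whose proof does not use the present theorem, give (b). It remains to show that the system is symmetric whenever (a) fails.

*Step 1: each side has closed forms at no more than one level.* Since $a_k=\mu_{k'}\xi\tilde\xi$, equation (3.1) can be written as
$$\mu_{k'}(\xi-1)(1-\tilde\xi)+(1-\eta)(\lambda_k/\eta-\mu_k)=0 .$$
A closed form has $1-\tilde\xi=r_k(1-\eta)$ and $\eta\ne1$. Insert this in the last display and in $a_k\eta=\mu_{k'}\zeta\tilde\xi$. We obtain
$$(\mu_k+r_k\mu_{k'})\eta=\lambda_k+r_k\mu_{k'}\zeta,\qquad (a_k-r_k\mu_{k'}\zeta)\eta=(1-r_k)\mu_{k'}\zeta .$$
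Put $\omega_k=1+\kappa\mu_k$ and $\chi=\kappa\mu_1\mu_2\zeta$. Eliminating $\eta$ gives
$$(a_k\omega_k-\chi)(\lambda_k\omega_k+\chi)=\mu_1\mu_2\,(1+\kappa\mu_1+\kappa\mu_2)\,\zeta . \tag{5.7}$$
The left side minus the right side is concave in $\zeta$ and positive at $0$. It therefore has at most one positive zero.

*Step 2: both sides pass through the same levels in the same order.* Let $\rho^2=\zeta_0>\dots>\zeta_{n-1}$ be all the levels that occur. By Remark 1, each of them carries a pending form on both sides. Those at $\zeta_{n-1}$ are closed, since no lower level occurs. By Step 1, no others are closed.

So, for each $k$, step 1 on side $k$ defines a map $T_k:\zeta\mapsto\zeta'$ from $\{\zeta_0,\dots,\zeta_{n-2}\}$ into the set of levels, with $T_k(\zeta)<\zeta$. This map is injective: $\zeta'$ determines $\eta$ as the larger root, and then $\zeta=a_k\eta^2/(\mu_{k'}\zeta')$. Downward induction on $i$ gives
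$$T_1(\zeta_i)=T_2(\zeta_i)=\zeta_{i+1},\qquad 0\le i\le n-2 .$$
If $n=1$, then (5.1) gives (a).

*Step 3: $n\ge3$ forces symmetry.* Let $A_k=\sqrt{a_k\mu_{k'}}$, and let $\gamma=\sqrt{\zeta_i\zeta_{i+1}}$ with $i=0$ or $1$. The pending root at level $\zeta_i$ on side $k$ is $\eta_k=\mu_{k'}\gamma/A_k$. Multiplying (3.1) by $\eta_k/\mu_{k'}$ gives
$$\zeta_i+\zeta_{i+1}=\frac{\sigma\gamma}{A_k}-\frac{\mu_1\mu_2\gamma^2}{A_k^2}-\frac{\lambda_k}{\mu_{k'}} .$$
Subtract the equations for the two sides, and put $B=\mu_1\mu_2(A_1^{-1}+A_2^{-1})$. Then
$$(A_1^{-1}-A_2^{-1})(\sigma\gamma-B\gamma^2)=\frac{\lambda_1}{\mu_2}-\frac{\lambda_2}{\mu_1}.$$
By Remark 1, $B\gamma=\mu_1\eta_1+\mu_2\eta_2<\lambda<\sigma/2$. So $\sigma\gamma-B\gamma^2$ takes different values for $i=0$ and $i=1$. It follows that $A_1=A_2$ and $\lambda_1\mu_1=\lambda_2\mu_2$. Since $A_k^2=(\lambda_0+\lambda_{k'})\mu_{k'}$, the system is symmetric.

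*Step 4: $n=2$ forces symmetry.* Label the orbits so that $\mu_1\ge\mu_2$. By Step 2,
$$\zeta_1=a_1\delta_1^2/\mu_2=a_2\delta_2^2/\mu_1. \tag{5.8}$$
The roots at level $\zeta_1$ on side 1 have sum $\sigma\delta_1^2/(\mu_1\delta_1^2+\mu_2)$, and the larger one is $\rho\delta_1$. The form with the smaller root $\eta$ has $\tilde\xi=\eta/\delta_1^2$. Hence
$$1-\tilde\xi=1+\frac{\rho}{\delta_1}-\frac{\sigma}{\mu_1\delta_1^2+\mu_2}=\frac{(1-\delta_1)\,[\rho\mu_2-\mu_1\delta_1(1+\rho+\delta_1)]}{\delta_1(\mu_1\delta_1^2+\mu_2)}. \tag{5.9}$$
This form is closed, so (5.9) is nonnegative. Thus
$$\delta_1<\frac{\rho\mu_2}{(1+\rho)\mu_1}<\frac12,\qquad 1+\frac1{\delta_1}>\frac{(\rho+\frac12)(\mu_1+\mu_2)}{\rho\mu_2}.$$
Since $\rho^2\mu_2+\lambda_1=g_1(\rho^2)=\rho\sigma/(1+1/\delta_1)$, we conclude that
$$\lambda_1<\frac{\rho^2\mu_2}{1+2\rho}<\frac\lambda6. \tag{5.10}$$

We first show that $\lambda_1\le\lambda_2$. Take $\zeta=\zeta_1$ in (5.7), and put
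$$U(x,\omega)=((\lambda-x)\omega-\chi)(x\omega+\chi).$$
The right side of (5.7) does not depend on $k$. Both factors on its left are positive, and $\omega_1\ge\omega_2$. Therefore $U(\lambda_1,\omega_1)=U(\lambda_2,\omega_2)\le U(\lambda_2,\omega_1)$, which says that
$$(\lambda_1-\lambda_2)(\lambda_0\omega_1-2\chi)\le0 .$$
If $\lambda_1>\lambda_2$, then (5.10) gives $\lambda_0>2\lambda/3$. But $2\chi/\omega_1=2r_1a_1\delta_1^2<\lambda/2$, a contradiction. Hence $\lambda_1\le\lambda_2$.

Next, (5.8) is equivalent to $\Psi(\mu_2,\lambda_1)=\Psi(\mu_1,\lambda_2)$, where
$$\Psi(y,x)=\frac{(\rho^2y+x)^2(\rho^2y+x+\lambda_0)^2}{y\,(x+\lambda_0)} .$$
For $y\ge\mu_2$, (5.10) gives $\lambda_1<\rho^2y$, so
$$\partial_y\log\Psi(y,\lambda_1)>\frac{2\rho^2}{\rho^2y+\lambda_1}-\frac1y>0 .$$
From $\delta_2<1$ we get $\rho^2\mu_2+a_2>\lambda(1+\rho)/2$. As $\rho^2\mu_2\le\rho\lambda/2$, this gives $\lambda_0+\lambda_1=a_2>\lambda/2$. For $x\ge\lambda_1$ we then have $\rho^2\mu_1<2(x+\lambda_0)$, so
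$$\partial_x\log\Psi(\mu_1,x)>\frac4{\rho^2\mu_1+x+\lambda_0}-\frac1{x+\lambda_0}>0 .$$
Thus $\Psi(\mu_2,\lambda_1)\le\Psi(\mu_1,\lambda_1)\le\Psi(\mu_1,\lambda_2)$. Equality throughout forces $\mu_1=\mu_2$ and $\lambda_1=\lambda_2$. ∎

### 5.4 Proof of Corollary 1

At $s=1$ we have $c=0$, and (4.2) gives $0<x_{i+1},y_{i+1}<x_i\le\rho$. So every $\tau_i$ is positive there. By continuity, $\tau_1,\dots,\tau_n>0$ for $s$ near $1$. Then $N\ge n$, and the choice $r=\tau_n$ proves the first claim. It also follows that $L\to\infty$ as $s\to1$.

As $s$ runs from $0$ to $1$, $\delta_1=(1+\rho-s)/(1+\rho+s)$ falls from $1$ to $\rho/(2+\rho)$. Hence $\delta_1(1+\rho+\delta_1)=\rho$ for some $s\in(0,1)$. At this $s$, the identity (5.9) gives $\tau_2=0$, and (5.5) gives $L=3$.

The numbers $p$ and $q$ depend continuously on $s$, since their logarithms are ratios of elliptic integrals. So $L=n+1$ for some $s\in(0,1)$. There $N=n$ and $\tau_n=0$, and Theorem 4.2 applies with $r=0$. ∎

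### 5.5 Proof of Theorem 4.3

**Part (i).** Take a point of (5.3) with $|\zeta|,|\eta|\ge1$. The function $\varphi=\zeta^{-m}\eta^{-l}$ is bounded, so $\pi(Q\varphi)=0$. The ratio $Q\varphi/\varphi$ equals

- $0$ for $m,l\ge1$;
- $h(\xi,\eta)$ for $m=0$, $l\ge1$;
- $(\xi-\eta)(1+a/\zeta)$ for $m\ge1$, $l=0$;
- $(\xi-\eta)(1+a/\zeta)+2(1-\xi)$ at the origin.

Define
$$\widehat D(z)=(1+az)D(z)+\frac{2r\pi(0,0)}{1-r},\qquad \widehat H(y)=2\sum_{j\ge1}\pi(0,j)y^j+\frac{2\pi(0,0)}{1-r}.$$
Since $(1-r)(1-\xi)=h+r(\xi-\eta)$, the identity $\pi(Q\varphi)=0$ becomes $h\widehat H(1/\eta)+(\xi-\eta)\widehat D(1/\zeta)=0$. Equivalently,
$$\widehat D(1/\zeta)=\frac{r-t}{1-t}\,\widehat H(1/\eta). \tag{5.11}$$

Let $\theta(x)=\prod_{i\ge0}(1-p^ix)(1-p^{i+1}/x)$, so that $\Gamma(qx)=\theta(x)\Gamma(x)$. Put $F(u)=G(u)G(1/u)$ and $\tilde F(u)=G(u)G(q/u)$. Then
$$\frac{F(u)}{\tilde F(u)}=\frac{\theta(b/u)\,\theta(-w/u)}{\theta(v/u)\,\theta(-\sqrt p/u)} .$$
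Because $bw=v\sqrt p$, this ratio is invariant under $u\mapsto pu$. By Lemma 3 it has the same zeros and poles as $(r-t)/(1-t)$. So $(r-t)/(1-t)=C_0F/\tilde F$ for a real constant $C_0$.

The function $\Gamma$ has no zeros or poles in $pq<|x|<1$. By (5.4), neither $F$ nor $\tilde F$ has any on $\mathcal A$. Define on $\mathcal A$
$$\Phi=\frac{\widehat D(1/\zeta)}{F}\ \text{ where }|\zeta|>1,\qquad \Phi=\frac{C_0\widehat H(1/\eta)}{\tilde F}\ \text{ where }|\eta|>1 .$$
The two definitions agree on the overlap by (5.11). By Lemma 3(d), they cover $\mathcal A$ except for at most one point. Away from that point, $\Phi$ is continuous, bounded, and holomorphic in the interior.

On $|u|=1$ we have $\zeta\in[\zeta_+,\infty]$ and $F=|G|^2$. On $|u|=\sqrt q$, $\eta$ is real and $\tilde F=|G|^2$. So $\Phi$ is real on both circles. The maximum principle for bounded harmonic functions permits one exceptional point, and it gives $\operatorname{Im}\Phi=0$. Thus $\Phi$ is constant.

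Evaluating at $u=-1$, where $z=0$, gives (4.4) near $z=0$. Since $F(u)=F(1/u)$, the function $F$ on $\sqrt p<|u|<1/\sqrt p$ is a meromorphic function of $z\in\mathbb C\setminus[1/\zeta_-,\infty)$. This is the required continuation.

**Part (ii).** We examine $F$ at $u=-\sqrt p$. All zeros and poles of $\Gamma$ are positive, so only four factors matter.

- The factors with arguments $p$ and $w\sqrt p$ are finite and nonzero, since these arguments lie in $(pq,1)$.
- The factor $\Gamma(-\sqrt p/u)$ has a simple pole.
- The factor $\Gamma(-w/u)$ has argument $w/\sqrt p\in(1,1/p)$. It is finite and nonzero unless $w/\sqrt p=q^{-n}$, which (5.6) excludes.

So $F$ has a simple pole at a fixed point of the involution $u\mapsto p/u$. An invariant function would have even order there. Hence $F(u)\not\equiv F(p/u)$.

Suppose that (4.5) fails. The generating function of $E_m$ is rational, so $D$ extends meromorphically to a neighbourhood of $1/\zeta_-$. Then $F(u)$ is a constant multiple of $\widehat D(1/\zeta(u))$ in a full neighbourhood of $u=\sqrt p$. As $\zeta(p/u)=\zeta(u)$, this gives $F(u)\equiv F(p/u)$, a contradiction.

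Finally, $F$ has finitely many poles in $\sqrt p\le|u|\le1$, so $D$ has finitely many poles in $|z|<1/\zeta_-$. The coefficients of the sum of their principal parts form a sequence $E_m$ that attains equality in (4.5). ∎

## 6 Numerical results

**An asymmetric product form.** Let $(\lambda_0,\lambda_1,\lambda_2)=(45,45,6)$, $\mu=336$ and $(\alpha_1,\alpha_2)=(32,96)$. Then $(\mu_1,\mu_2)=(48,144)$, $\rho=1/2$, and (4.1) holds. Theorem 4.1 gives
$$\pi(i,j)=\frac{130}{2107}\,4^{-\min(i,j)}\times\begin{cases}\frac{23}{18}\left(\frac9{14}\right)^{i-j},&i>j,\\[2pt] 1,&i=j,\\[2pt] \frac94\left(\frac1{14}\right)^{j-i},&i<j.\end{cases}$$
Here $\delta_1=9/7>1$ and $\lambda_1/\mu_1=15/16>\rho$. So the pooling and load hypotheses of [9, Theorem 4.1] both fail, yet its limit formula holds as an identity at every state.

**Three terms without retrials.** Take the classical model with $\lambda_0=10$, $\lambda_1=\lambda_2=1$ and service rates $9$. Then $\rho=2/3$, $s=5/6$ and $\mathcal T(\rho,s)=\{1/2,\,0\}$. For $i<j$,
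$$\pi(i,j)=\pi(j,i)=\frac{14}{405}\left[18\cdot2^i\left(\tfrac29\right)^j+7\left(\tfrac{11}{18}\right)^i\left(\tfrac29\right)^j-20\left(\tfrac{11}9\right)^i\left(\tfrac19\right)^j\right],$$
and on the diagonal
$$\pi(m,m)=\frac{14}{405}\left[9\left(\tfrac49\right)^m-4\left(\tfrac{11}{81}\right)^m\right].$$
For the same $\rho$ and $s$, the retrial system with $r=1/2$ has a single product form on each side. For every other $r\in(0,1)$, the bound (4.5) holds with $\zeta_-=(13-5\sqrt5)/18\approx0.101$.

## 7 Conclusion and future work

Dedicated traffic does not always defeat the compensation method. The leading term of [9] is exact under the two equations (4.1), and symmetric systems have exact solutions with any odd number of terms per side. For the remaining stable symmetric systems, (4.4) gives the solution and (4.5) limits every finite refinement of the approximations in [9].

We leave open whether an asymmetric system can be a finite sum of product forms that the procedure of Section 3 does not produce. It would also be useful to take the solvable cases as base points for the error bounds of [10].

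## Appendix A. Proof of Lemma 1

(a) It suffices to treat one block. For $m\ge1$, the balance equations do not involve $r_1$ or $r_2$. For $l\ge2$ they follow from (3.1). For $l=1$ on side $k$, the equation is
$$\sigma X_k(1)=e_kd+f_kX_k(2)/\zeta .$$
By (3.1), it is equivalent to $g_kX_k(0)=e_kd$. For $l=0$, the equation is the last relation in (3.2).

Now let $m=0$ and $l\ge1$. When $l=1$, the relation $e_kd=g_kX_k(0)$ lets us replace the inflow from the diagonal by the inflow computed from the product forms at $l=0$. So all $l\ge1$ can be treated alike.

Compared with (3.1), the inflow $a_k/\xi$ and the outflow $\mu_{k'}$ are absent, and orbit $k$ has the additional rate $r_k\mu_{k'}$. The term $C\zeta^m\eta^l$ therefore contributes
$$C\eta^l\left[-a_k/\xi+\mu_{k'}-r_k\mu_{k'}(1-\eta)\right]=C\mu_{k'}h_k(\tilde\xi,\eta)\eta^l .$$

(b) The array $\phi=\nu-\nu(0,0)\pi/\pi(0,0)$ is summable and vanishes at the origin. Let $K$ be the stochastic matrix $I+Q/\sigma$ with the row and column of the origin deleted. Then $\phi\ge\phi K$, and hence $\phi\ge\phi K^n$ for all $n$. Recurrence gives $\phi K^n\to0$ in $\ell^1$, so $\phi\ge0$. For the reversed inequalities, apply this to $-\nu$. ∎

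## Appendix B. Proof of Lemma 2

If $d=0$, then (3.2) makes the block vanish. So $d\ne0$, and each side has exactly one form, with a root $\eta_k>0$.

Let $\beta_k=f_k\eta_k/(\zeta g_k)>0$, which is the reciprocal of the other root. Equations (3.2) and (3.1) give
$$e_1\beta_1+e_2\beta_2=\sigma,\qquad g_k\beta_k^2-\sigma\beta_k+f_k/\zeta=0 .$$
Substitute the first equation into the second, and use $f_k=e_{k'}+\lambda_0/2$. This gives
$$\tfrac{\lambda_0}{2}\left(\beta_k^2-\zeta^{-1}\right)+e_{k'}\left(\beta_1\beta_2-\zeta^{-1}\right)=0,\qquad k=1,2 .$$
If $\beta_1\beta_2>1/\zeta$, then both $\beta_k^2<1/\zeta$, which is absurd. The opposite inequality fails in the same way. Hence $\beta_1=\beta_2=\zeta^{-1/2}$, and
$$\sigma\sqrt\zeta=e_1+e_2=(\mu_1+\mu_2)\zeta+\lambda .$$
Thus $\sqrt\zeta\in\{1,\rho\}$, and so $\zeta=\rho^2$. The other root on each side is $\rho$, which gives $\eta_k=\rho\delta_k$. ∎

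## Appendix C. Proof of Lemma 3

Equation (5.3) reads $\xi(\zeta+c)+\eta(\zeta+a)=\sigma\zeta$. Put
$$W=\xi(\zeta+c)-\eta(\zeta+a)=\zeta\,[(\xi-a/\xi)-(\eta-c/\eta)].$$
Then
$$\xi=\frac{\sigma\zeta+W}{2(\zeta+c)},\qquad \eta=\frac{\sigma\zeta-W}{2(\zeta+a)},\qquad W^2=4\zeta(\zeta-\zeta_-)(\zeta_+-\zeta). \tag{C.1}$$
We have $W<0$ at $(\rho,\rho)$ and at $(1,1)$. Together with $\zeta_-\zeta_+=ac>0$, this gives $0<\zeta_-<\rho^2<1<\zeta_+$. So the plane cubic (5.3) has genus one and is smooth.

We use the classical uniformization of a real cubic with three real roots. The map $\zeta(u)$ extends meromorphically to $\mathbb C^*$, with $\zeta(pu)=\zeta(1/u)=\zeta(u)$. Taking $W$ to be a suitable negative multiple of $u\zeta'(u)$ identifies the curve with $\mathbb C^*/p^{\mathbb Z}$.

The positive half-axis gives the oval $\zeta_-\le\zeta\le\zeta_+$, and the negative half-axis gives the other real component. We have $W<0$ on $(\sqrt p,1)$ and $W>0$ on $(-1,-\sqrt p)$. By Abel's theorem, the two points in a fibre of a function of degree two have a constant product modulo $p^{\mathbb Z}$.

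(a) By (C.1), the function $\eta$, which has degree two, has its poles at $-1$ and $-q$. Hence $u\mapsto q/u$ exchanges partners. The other claims follow from (C.1) and the sign of $W$.

(b) The point $q/v$ is $(a/\rho,\rho)$, whose level is $a>\rho^2$. At $u=1$ the two roots coincide, so $\eta^2=\zeta_+(\zeta_++c)/(\zeta_++a)$ there. The partner of this point is $u=q$, and therefore
$$\zeta(q)=a\,\frac{\zeta_++c}{\zeta_++a}<a .$$
On $(\sqrt p,1/\sqrt p)$, the function $\zeta$ decreases with $|\log u|$. Thus $|\log(q/v)|<\min(|\log v|,|\log q|)$, which gives (b).

(c) The function $t$ is the projection of the cubic from its point $(1,1)$, so it has degree two. A real line through $(1,1)$ meets the oval twice, counted with multiplicity, and the other component once. So $t$ maps the other component homeomorphically onto the real projective line.

By (C.1), $t(-1)=-1$, $t(-q)=0$ and $t(-\sqrt p)=1$. This proves the monotonicity. Since also $t(v)=1$, we get $t(u)=t(-v\sqrt p/u)$.

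For $0<r<1$, consider the point of $(-q,-\sqrt p)$ where $t=r$. It has $\xi=1-r+r\eta$ and $\xi\eta<0$, so $\eta<0$. At this point (5.3) reduces to $(1+r)\xi\eta=ar\eta+c\xi$. Hence $r\eta=y^\circ$, and the level of the point is the one prescribed for $-w$ in (4.3). For $r=0$ we have $y^\circ=-1$ and $w=q$. In both cases $w$ is well defined and $t(-w)=r$.

Finally, $\eta=1$ only at $(1,1)$ and $(a,1)$. Both points have $W<0$ and $\zeta>\rho^2$, so both lie in $(v,1)$.

(d) On $|u|=\sqrt q$, the partner of a point is its complex conjugate. So $|\xi|^2=a$, $\eta$ is real, and
$$\eta+c/\eta=\sigma-2\operatorname{Re}\xi\ge1+c+(1-\sqrt a)^2 .$$
Thus $0<\eta\le c$ or $\eta\ge1$, and $\eta=1$ occurs only at $(1,1)$. At $u=\sqrt q$ we have $\xi=\sqrt a$ and $W<0$, so $\eta>\sqrt c>c$. By connectedness, $\eta\ge1$ on the whole circle.

On $|u|=1$ we have $\zeta\ge\zeta_+>1$. Hence $M=\max(|\zeta|,|\eta|)$ is at least $1$ on the boundary of $\mathcal A$, with equality only at $(1,1)$.

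Suppose that $M\le1$ at an interior point other than $(1,1)$. Then $M$ attains its minimum over $\mathcal A$ at such a point. This minimum is positive, since $\zeta$ has no zero in $\mathcal A$. By the minimum modulus principle, $|\zeta|=|\eta|$ there, so $|\xi|=1$. If also $|\eta|=1$, the triangle inequality in (5.3) forces $(\xi,\eta)=(1,1)$. The point therefore lies in
$$\mathcal C=\{|\xi|=1,\ |\eta|<1\}.$$

For each $\xi$ on the unit circle, exactly one solution $\eta$ of (5.3) lies in the open unit disc. This follows from Rouché's theorem for $\xi\ne1$, and for $\xi=1$ the solutions are $1$ and $c$. So $\mathcal C$ is connected.

The set $\mathcal C$ avoids the boundary of $\mathcal A$, because $M<1$ on $\mathcal C$. It contains $(1,c)$, a point of the oval with $W>0$, which lies outside $\mathcal A$. Hence $\mathcal C$ does not meet $\mathcal A$, a contradiction. ∎
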